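# How much asynchronism makes block-maximum norm contraction necessary?

Claude

*Autonomous unpublished manuscript*

***Abstract*— Contraction in a block-maximum norm guarantees convergence of asynchronous iterations. This paper determines how much asynchronism makes the condition necessary for linear iterations with blocks of dimension at most $d\ge2$. Delays and update intervals are eventually bounded by a nondecreasing function $B(t)$ with $\limsup B(t)/t<1$. Information may arrive out of order, and a node's own value may be delayed. We prove that convergence under all such schedules forces contraction if and only if $\sum_t B(t)^{-(d+1)/(d-1)}<\infty$. For planar blocks, the critical delay growth is thus $t^{1/3}$. For large constant $B$, the best contraction modulus of a convergent iteration can exceed one by order $B^{-2/(d-1)}$, and no more. The proofs combine polytope approximation with spectral gaps of group actions on spheres.**

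## I. INTRODUCTION

Many convergence guarantees for asynchronous iterations rest on one hypothesis: the iteration contracts a block-maximum norm. The hypothesis is restrictive, but it protects against every schedule in which old information is eventually discarded [1]. It is natural to ask whether it is still needed when delays are known to grow slowly.

For linear iterations with scalar blocks, the answer is classical. Chazan and Miranker [2] showed that if no weighted maximum norm is contracted, then a schedule with bounded delays prevents convergence; see also [3]. Bounded and unbounded delays therefore admit the same convergent matrices. For general iterations, Tsitsiklis [4] gave converse results in terms of Lyapunov functions. Feyzmahdavian and Johansson [5], [6] allowed vector blocks, each with its own norm, and graded asynchronism by the growth of the delays. Assuming a pseudo-contraction, they obtained geometric rates for bounded delays and polynomial rates for delays proportional to time. Wu *et al.* [7] established order-optimal rates for two gradient methods under polynomially growing delays.

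We ask at which point on the scale of [5] the contraction hypothesis becomes necessary. For linear iterations, the answer depends on the block dimension $d$, and is given by an exact series test. The critical growth is $t^{(d-1)/(d+1)}$. In particular, for every $d\ge2$ some iteration tolerates all bounded delays, and some unbounded ones, without being a block-maximum norm contraction. To our knowledge, neither the test nor the dependence on $d$ has been observed before.

The exponent has a geometric origin. Delays of length $B$ give access to about $B$ past values of each node. Two values span an interval, but $B$ values approximate a ball in $\mathbb R^d$ only to accuracy $B^{-2/(d-1)}$. An adversarial scheduler needs to lose no more than this fraction every $B$ steps. The harder task is to construct an iteration on which every scheduler loses that much.

Several tools are borrowed. Invariant bodies for Minkowski sums, and their approximation by polytopes, appear in Protasov's work on generalized joint spectral radii [8]. Lemma 1 below is a block version of his construction. Such invariant sets are also used for delay difference equations [9]. Our planar example follows Bourgain's idea [10] of obtaining a regular invariant density from a restricted spectral gap, which we use in the form proved in [11].

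Section II describes the model. Section III proves the series test. Section IV treats bounded and proportional delays and gives an explicit example. Section V concludes the paper.

### A. Notation and Preliminaries

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm. The unit sphere of $\mathbb R^d$ is $\mathbb S$, its uniform probability measure is $\sigma$, and $\|\cdot\|_2$ is the norm of $L^2(\mathbb S,\sigma)$. The *essential norm* $\|T\|_e$ of a Hilbert space operator is its distance to the compact operators. It is submultiplicative, and it equals the supremum of $\limsup_k\|TF_k\|$ over unit sequences $F_k$ that converge weakly to zero.

Sums of sets are Minkowski sums. The support function of a compact convex set $K$ is $h(u)=\max_{x\in K}\langle u,x\rangle$. Lists of matrices may contain repetitions. Throughout, $d\ge2$ and

$$\gamma=\frac{2}{d-1},\qquad p=1+\gamma=\frac{d+1}{d-1}.$$

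## II. LINEAR BLOCK ITERATIONS WITH GROWING DELAYS

Let $x=(x_1,\dots,x_m)\in\mathbb R^n$, where $x_i\in\mathbb R^{n_i}$ and $n_i\le d$. Partition $A=[A_{ij}]$ accordingly. When $x\mapsto Ax+b$ is iterated asynchronously, the error relative to a fixed point obeys

$$x_i(t+1)=\begin{cases}\sum_{j}A_{ij}\,x_j(\tau^i_j(t)),&t\in T^i,\\ x_i(t),&t\notin T^i.\end{cases}\tag{1}$$

The update sets $T^i\subseteq\mathbb N_0$ and the read times $0\le\tau^i_j(t)\le t$ form the *schedule*. An *envelope* is a nondecreasing function $B:\mathbb N_0\to\mathbb N$ with $\limsup_{t\to\infty}B(t)/t<1$.

**Assumption 1 ($B$-asynchronism)** *There is a time $t_0$ such that, for all $t\ge t_0$ and all $i,j$:*

a) *$T^i$ meets $\{t-B(t)+1,\dots,t\}$;*

b) *$t-\tau^i_j(t)\le B(t)-1$ if $t\in T^i$.*

These schedules are totally asynchronous in the sense of [1]. As in Assumptions 1 and 3 of [5], read times need not be monotone, and $\tau^i_i(t)<t$ is allowed. The latter freedom is irrelevant when the diagonal blocks vanish, as in block Jacobi methods.

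We call $A$ *$B$-stable* if $x(t)\to0$ for every $x(0)$ and every schedule satisfying Assumption 1. Since the synchronous schedule is included, $B$-stability implies that $I-A$ is invertible.

A *block-maximum norm* has the form $\max_i\|x_i\|_i$, where the $\|\cdot\|_i$ are arbitrary norms, with any weights absorbed. The *optimal modulus* $c_\star(A)$ is the infimum of the induced norms of $A$ over all block-maximum norms. Thus $A$ is a contraction in some such norm exactly when $c_\star(A)<1$. In that case, $A$ is $B$-stable for every envelope [1, Ch. 6].

For a tuple $X=(X_1,\dots,X_m)$ of nonempty compact sets $X_i\subset\mathbb R^{n_i}$, define

$$\Phi(X)_i=\sum_jA_{ij}X_j,\qquad \operatorname{rad}(X)=\max_i\max_{x\in X_i}|x|_\infty .$$

Operations on tuples are componentwise. The map $\Phi$ preserves inclusions and commutes with sums, scalings and convex hulls. If $K$ is the tuple of unit balls of a block-maximum norm, then $A$ has induced norm at most $c$ exactly when $\Phi(K)\subseteq cK$.

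## III. MAIN RESULTS

The following theorem identifies the envelopes for which contraction is necessary.

**Theorem 1** *Let $d\ge2$.*

a) *Suppose that the envelope $B$ satisfies*

$$\sum_{t=0}^\infty B(t)^{-\frac{d+1}{d-1}}<\infty.\tag{2}$$

*Then a matrix $A$ with blocks of dimension at most $d$ is $B$-stable if and only if $c_\star(A)<1$.*

b) *There is a matrix $A_d$, with blocks of dimension $d$, zero diagonal blocks and $c_\star(A_d)=1$, that is $B$-stable for every envelope violating* (2).

Hence $A_d$ is $B$-stable exactly when the series diverges. Delays of order $t^\nu$, with $0<\nu<1$, force contraction exactly when $\nu>(d-1)/(d+1)$. No such power works in all dimensions, whereas the proportional delays of [5] do.

### A. Schedules That Prevent Convergence

For a coordinate vector $z\in\mathbb R^n$, let $S_z$ be the tuple of segments $[-z_i,z_i]$.

**Lemma 1** *There is a coordinate vector $z$ such that $\operatorname{rad}(\Phi^kS_z)\ge c_\star(A)^k/n$ for infinitely many $k$.*

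*Proof:* Let $Q=\sum_zS_z$ be the tuple of unit cubes, and fix $k\ge1$. If $c>0$ and $c^k\ge\operatorname{rad}(\Phi^kQ)$, then $\Phi^kQ\subseteq c^kQ$. The symmetric convex bodies $K=\sum_{l=0}^{k-1}c^{-l}\Phi^lQ$ therefore satisfy $\Phi(K)\subseteq cK$, so $c_\star(A)\le c$. It follows that

$$c_\star(A)^k\le\operatorname{rad}(\Phi^kQ)\le\sum_z\operatorname{rad}(\Phi^kS_z).$$

One of the $n$ terms is the largest for infinitely many $k$. ∎

**Lemma 2** *There is a constant $C_1$, depending only on $d$, with the following property. Let $N\in\mathbb N$ and $\varepsilon=C_1N^{-\gamma}\le1/2$. Every nonempty finite set $X$ in a space of dimension at most $d$ has a subset $Y$ of at most $N$ points such that $\operatorname{conv}Y$ contains a translate of $(1-\varepsilon)\operatorname{conv}X$.*

*Proof:* Work in the affine hull of $X$, which we may assume is not a point. By John's theorem, after an affine change of coordinates, $\operatorname{conv}X$ lies between the balls of radii $1/d$ and $1$ about the origin.

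By the Bronshteyn–Ivanov theorem [12], a convex body in this unit ball contains a polytope with $O(\varepsilon^{-(d-1)/2})$ vertices within Hausdorff distance $\varepsilon/d$. Comparing support functions shows that the polytope contains $(1-\varepsilon)\operatorname{conv}X$. By Carathéodory's theorem, each vertex is a convex combination of at most $d+1$ points of $X$. These points number at most $N$ if $C_1$ is large enough. ∎

The next lemma stores these approximations in the history of the iteration.

**Lemma 3** *Let $I-A$ be invertible. Set $s_0=1$ and $J_0=\{0,1\}$. For $k\ge1$, let the positive integers $N_k,s_k$ satisfy*

$$\varepsilon_k:=C_1N_k^{-\gamma}\le\tfrac12,\qquad s_k-s_{k-1}\ge N_k,$$

*and put $J_k=\{s_k-N_k+1,\dots,s_k\}$. There are an initial vector and a schedule with $T^i=\mathbb N_0$ such that $\tau^i_j(t)\in J_{k-1}$ whenever $s_{k-1}\le t<s_k$, and*

$$\max_{t\in J_k}|x(t)|_\infty\ge\frac{c_\star(A)^k}{n}\prod_{l=1}^k(1-\varepsilon_l)\tag{3}$$

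*for infinitely many $k$.*

*Proof:* Take $z$ from Lemma 1 and set $x(0)=2(A-I)^{-1}z$, so that $x(1)-x(0)=2z$. Write $Y^k_i=\{x_i(t):t\in J_k\}$. Then $\operatorname{conv}Y^0$ is a translate of $S_z$.

Suppose that the schedule has been chosen for $t<s_{k-1}$. At each time $s_{k-1}\le t<s_k$, node $i$ can produce any point of $\Phi(Y^{k-1})_i$ by choosing its read times in $J_{k-1}$. Apply Lemma 2 to this set with $N=N_k$. Let the node produce only the selected points, with each of them appearing at some time in $J_k$.

By induction, $\operatorname{conv}Y^k$ contains a translate of $\prod_{l=1}^k(1-\varepsilon_l)\,\Phi^kS_z$. Translating a symmetric set cannot reduce its largest norm, so (3) follows from Lemma 1. ∎

*Proof of Theorem 1a):* Sufficiency was recalled in Section II. For necessity, assume that $c_\star(A)\ge1$ and that $I-A$ is invertible.

By (2), $B(t)\to\infty$. Choose $s_1$ so large that $2\le B(t)\le t$ and $C_1\lfloor B(t)/2\rfloor^{-\gamma}\le1/2$ for $t\ge s_1$. Set $N_1=\lfloor B(s_1)/2\rfloor$ and

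$$N_k=\lfloor B(s_{k-1})/2\rfloor,\qquad s_k=s_{k-1}+N_k,\qquad k\ge2.$$

For $k\ge2$ and $s_{k-1}\le t<s_k$, the delays in Lemma 3 are at most $N_{k-1}+N_k-2<B(t)$. Thus Assumption 1 holds.

For the same $t$, the inequality $s_k\le2s_{k-1}$ gives $N_k\ge B(\lfloor t/2\rfloor)/3$. Hence

$$\sum_{k\ge2}N_k^{-\gamma}=\sum_{k\ge2}\sum_{t=s_{k-1}}^{s_k-1}N_k^{-p}\le3^p\sum_tB(\lfloor t/2\rfloor)^{-p}<\infty .$$

The product in (3) has a positive limit, so $x(t)\not\to0$. ∎

### B. An Iteration on Which Every Schedule Loses

We seek matrices that reproduce a round convex body but spread out every small set of directions. For invertible $d\times d$ matrices $G_1,\dots,G_\ell$, define

$$\varphi_j(u)=\frac{G_j^Tu}{|G_j^Tu|},\qquad (PF)(u)=\frac1\ell\sum_{j=1}^\ell F(\varphi_j(u)),\qquad u\in\mathbb S.$$

**Definition 1** *The list $G_1,\dots,G_\ell$ is $\eta$-mixing if there is a symmetric convex body $K$, with support function $h$, such that:*

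i) *$\sum_jG_jK=K$;*

ii) *$K=K'+\{x:|x|\le r\}$ for a compact convex set $K'$ and some $r>0$;*

iii) *$\|G_j\|\,\|G_j^{-1}\|\le4$ in the spectral norm, and $h(G_j^Tu)\le6h(u)/\ell$ for all $j,u$;*

iv) *$\|P\|_e<\eta$ on $L^2(\mathbb S)$.*

**Lemma 4** *An $\eta$-mixing list exists for every $d\ge2$ and $\eta>0$.*

*Proof: Case 1) $d\ge3$.* By theorems of Margulis, Sullivan and Drinfeld (see [13] and [11, Sec. 1.1]), there are a finite set $\mathcal R$ of rotations and a constant $C$ such that

$$\|F\|_2\le C\sum_{R\in\mathcal R}\|F\circ R-F\|_2$$

for all $F$ of mean zero. Add the inverses, and then as many copies of the identity as there are matrices. The averaging operator of this list is positive semidefinite and has norm less than one on functions of mean zero.

For large $k$, the list $g_1,\dots,g_\ell$ of all $k$-fold products therefore satisfies iv). Take $G_j=g_j/\ell$, and let $K$ be the Euclidean unit ball.

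*Case 2) $d=2$.* For $g\in SL_2(\mathbb R)$, let

$$(\pi_gF)(u)=|g^Tu|^{-1}F\big(g^Tu/|g^Tu|\big).$$

This is a unitary representation on $L^2(\mathbb S)$. We use [11, Corollary C], applied to $SL_2(\mathbb Q)\subset SL_2(\mathbb R)$ acting on the circle. It states that every neighborhood of $I$ contains a finite list whose average of the operators $\pi_g$ has norm at most $1/2$ on a closed subspace of finite codimension.

Adding equally many copies of $I$ gives essential norm at most $3/4$. Passing to $k$-fold products gives at most $(3/4)^k$. Let $\zeta\in(0,1/4]$. Choosing first $k$ and then the neighborhood, we obtain a list that contains $I$, lies within distance $\zeta$ of $I$, and whose average has essential norm at most $\zeta$.

Replace each member $g$ by the four matrices $Rg$, where $R$ is the rotation by $0$, $\pi/2$, $1$ or $1+\pi/2$ radians. Call the result $g_1,\dots,g_\ell$. We will take $G_j$ to be a positive multiple of $g_j$, so $\varphi_j$ is already determined. Define

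$$(T_sF)(u)=\frac1\ell\sum_j|g_j^Tu|^{-s}F(\varphi_j(u)).$$

Since $\pi_{Rg}=\pi_R\pi_g$, we have $\|T_1\|_e\le\zeta$. All singular values of the $g_j$ lie in $[1-\zeta,1+\zeta]$, so $\|T_s-T_1\|=O(\zeta)$ for each fixed $s$. Fix $\zeta$ so small that $\|T_0\|_e<\eta$ and $\|T_5\|_e<1/4$. As $P=T_0$, property iv) holds.

To construct $K$, parametrize the circle by angle. Let $\mathcal H$ be the Sobolev space of real $\pi$-periodic functions with norm $(\|F\|_2^2+\|F'\|_2^2)^{1/2}$. Its elements are continuous, and $T_3$ acts boundedly on it. Since $\varphi_j'(u)=|g_j^Tu|^{-2}$,

$$\|(T_3F)'-T_5F'\|_2\le C\|F\|_2$$

for some constant $C$. The embedding $\mathcal H\subset L^2$ is compact, so the essential norm of $T_3$ on $\mathcal H$ is less than $1/4$. On the other hand, $T_3$ preserves nonnegativity and $T_31\ge(1+\zeta)^{-3}\ge1/2$. Its spectral radius $\lambda$ is therefore at least $1/2$.

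Nussbaum's extension of the Krein–Rutman theorem [14] applies to a bounded operator that preserves a closed cone with dense span. It gives an eigenvector in the cone for the spectral radius, provided that this radius exceeds the essential spectral radius. Hence $T_3\varrho=\lambda\varrho$ for some nonzero $\varrho\ge0$ in $\mathcal H$.

The zero set of $\varrho$ is closed and is mapped into itself by every $\varphi_j$. One of these maps is an irrational rotation, so the zero set is empty. Put $r=\min\varrho>0$.

Let $h$ be the unique $\pi$-periodic solution of $h''+h=\varrho$. A $C^2$ function $f$ on the circle with $f''+f\ge0$ is a support function. Thus $h$ and $h-r$ are support functions of symmetric sets $K$ and $K'$ satisfying ii). The radius of curvature of $K$ at the normal $u$ is $\varrho(u)$. Since $\det g_j=1$, that of $g_jK$ is $|g_j^Tu|^{-3}\varrho(\varphi_j(u))$. Radii of curvature add under Minkowski sums and determine a symmetric planar body. Therefore

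$$\frac1\ell\sum_jg_jK=\lambda K,$$

and i) holds with $G_j=g_j/(\lambda\ell)$.

Finally, left multiplication by a quarter turn permutes the $g_j$ up to sign. The last identity then shows that $K$ is invariant under quarter turns, so $\max_{\mathbb S}h\le\sqrt2\min_{\mathbb S}h$. Together with $\lambda\ge1/2$ and the bounds on the singular values, this gives iii). ∎

We now choose $\eta$. For $0<\delta\le1$, let $\sigma_\delta$ be the measure of a cap $\{w\in\mathbb S:|w-u|\le\delta\}$. It is comparable to $\delta^{d-1}$. Define

$$(H_\delta F)(w)=\frac1{\sigma_\delta}\int_{\mathbb S}e^{-|w-w'|/\delta}F(w')\,d\sigma(w').$$

The kernel is symmetric. Summing over annuli of width $\delta$ bounds its row integrals by a constant $\Gamma_d$ independent of $\delta$. Schur's test gives $\|H_\delta\|\le\Gamma_d$. Set

$$\eta_d=\big(36e^{10}\Gamma_d\big)^{-1}.$$

Fix an $\eta_d$-mixing list, and let $\|\cdot\|$ be the norm with unit ball $K$. The next lemma is the key estimate. Although $K$ reproduces itself, sets with few points must shrink.

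**Lemma 5** *There is $\theta_0>0$, depending only on the list and $K$, with the following property. Let $N\in\mathbb N$, $\theta=\theta_0N^{-\gamma}$ and $0<a\le2^\theta$. Let $E_0,E_1,\dots$ be a finite or infinite sequence of nonempty subsets of $\mathbb R^d$, each with at most $N$ points, such that*

$$E_k\subseteq a\sum_jG_j(E_k\cup E_{k-1}),\qquad k\ge1.\tag{4}$$

*Then*

$$\max_{x\in E_k}\|x\|\le\big(2^{-k}\sqrt N\big)^\theta\max_{x\in E_0}\|x\|.\tag{5}$$

*Proof:* For $y\ne0$, choose an outer unit normal $u(y)$ of $K$ at $y/\|y\|$. Choose $u(0)\in\mathbb S$ arbitrarily. By ii), $y/\|y\|\in K'+ru(y)$ for $y\neq0$. Hence, for all $y$ and all $w\in\mathbb S$,

$$\langle w,y\rangle\le\|y\|\Big(h(w)-\frac r2|w-u(y)|^2\Big)\le\|y\|\,h(w)\,e^{-\kappa|w-u(y)|^2},\tag{6}$$

where $\kappa=r/(2\max_{\mathbb S}h)\le1/2$.

Let $\mathbf 1_U$ denote multiplication by the indicator of $U$. For a compact operator $\mathcal C$, approximation by finite rank operators shows that $\|\mathbf 1_U\mathcal C\|\to0$ uniformly as $\sigma(U)\to0$. By iv), there is therefore $\delta_0\in(0,1]$, independent of $N$, such that

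$$\|\mathbf 1_UP\|\le\eta_d\tag{7}$$

whenever $U$ is a union of at most $N$ caps of radius $\delta=\delta_0N^{-1/(d-1)}$. Put $\theta_0=\kappa\delta_0^2$, so that $\theta=\kappa\delta^2$. Put $q=1/\theta\ge1$.

Let $k\ge1$ and $x\in E_k$. Write $x=a\sum_jG_jy_j$ with $y_j\in E_k\cup E_{k-1}$. Set $u=u(x)$ and $\omega_j=|\varphi_j(u)-u(y_j)|$. Taking the inner product with $u$ and applying (6) with $w=\varphi_j(u)$ gives

$$\|x\|\le a\sum_j\frac{h(G_j^Tu)}{h(u)}\,\|y_j\|\,e^{-\kappa\omega_j^2}.$$

The weights $h(G_j^Tu)/h(u)$ sum to one by i), and are at most $6/\ell$ by iii). Jensen's inequality and $a^q\le2$ yield

$$\|x\|^q\le\frac{12}{\ell}\sum_j\|y_j\|^q\,e^{-\omega_j^2/\delta^2}.\tag{8}$$

Let $U_k$ be the union of the caps of radius $\delta$ centered at $u(x)$, $x\in E_k$. Define

$$F_k(w)=\max\big\{\|x\|^q:x\in E_k,\ |w-u(x)|\le\delta\big\}$$

on $U_k$, and $F_k=0$ elsewhere. We use $\|F_k\|_2$ as a Lyapunov function.

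Fix $w\in U_k$, and apply (8) to a point $x$ attaining this maximum. By iii), each $\varphi_j$ is $8$-Lipschitz. Thus every $w'\in\mathbb S$ with $|w'-u(y_j)|\le\delta$ satisfies $|\varphi_j(w)-w'|\le9\delta+\omega_j$. Consequently,

$$e^{-\omega_j^2/\delta^2}\le e^{1-\omega_j/\delta}\le e^{10}e^{-|\varphi_j(w)-w'|/\delta}.$$

Such a $w'$ also satisfies $\|y_j\|^q\le(F_k+F_{k-1})(w')$. Multiply these two bounds, average over $w'$ in the cap, and substitute into (8). This gives the pointwise inequality

$$F_k\le12e^{10}\,\mathbf 1_{U_k}PH_\delta(F_k+F_{k-1}).$$

By (7) and the choice of $\eta_d$,

$$\|F_k\|_2\le\tfrac13\big(\|F_k\|_2+\|F_{k-1}\|_2\big).$$

Hence $\|F_k\|_2\le\frac12\|F_{k-1}\|_2$, and

$$\sqrt{\sigma_\delta}\,\max_{E_k}\|x\|^q\le\|F_k\|_2\le2^{-k}\|F_0\|_2\le2^{-k}\sqrt{N\sigma_\delta}\,\max_{E_0}\|x\|^q .$$

Dividing by $\sqrt{\sigma_\delta}$ and raising to the power $\theta$ proves (5). ∎

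*Proof of Theorem 1b):* Take $m=2\ell$ nodes, divided into two groups of $\ell$. Each node computes $\sum_jG_jy_j$, where $y_j$ is the state of the $j$th node of the other group. This defines $A_d$, whose diagonal blocks vanish.

By i), $\Phi$ fixes $(K,\dots,K)$, so $c_\star(A_d)\le1$. A contraction would send the iterated images of every tuple to zero. Hence $c_\star(A_d)=1$.

Consider a schedule satisfying Assumption 1. Choose $\alpha<1$ with $B(t)\le\alpha t$ for large $t$. For large $t$, the last update of node $i$ before $t$ occurred no earlier than $t-B(t)$. Thus $x_i(t)=\sum_jG_jy_j$, where each $y_j$ is a node value at a time $\tau$ satisfying

$$t-2B(t)<\tau<t,\qquad \tau\ge(1-\alpha)^2t.\tag{9}$$

In particular, $\|x_i(t)\|\le\max_j\|y_j\|$. Fix an integer $\Lambda\ge(1-\alpha)^{-2}$. Induction on $t$ shows that, for large $s$,

$$\mu(s):=\sup_{t\ge s}\max_i\|x_i(t)\|=\max_{s\le t\le\Lambda s}\max_i\|x_i(t)\|.$$

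So $\mu$ is finite and nonincreasing.

For large $s$, put $\beta=B(2\Lambda s)$. Divide the times $s,\dots,2\Lambda s$ into consecutive windows of length $2\beta$, the last possibly shorter. Let $E_k$ consist of all node values in window $k$, counting from zero. By (9), Lemma 5 applies with $a=1$ and $N=2m\beta$. Every time in $[2s,2\Lambda s]$ lies in a window with $k\ge s/(2\beta)-1$. Therefore

$$\mu(2s)\le\Big(2^{1-s/(2\beta)}\sqrt{2m\beta}\Big)^{\theta_0(2m\beta)^{-\gamma}}\mu(s).$$

Fix $b\in(1/p,1)$. If $s$ is large and $\beta\le s^b$, then $2\sqrt{2m\beta}\le2^{s/(4\beta)}$. In that case,

$$\mu(2s)\le\exp\big(-c\,s\,B(2\Lambda s)^{-p}\big)\,\mu(s),\tag{10}$$

where $c>0$ does not depend on $s$.

Suppose now that (2) fails. Since $B$ is nondecreasing,

$$\sum_l2^lB(\Lambda2^{l+1})^{-p}=\infty.$$

The indices with $B(\Lambda2^{l+1})>2^{lb}$ contribute at most $\sum_l2^{l(1-bp)}<\infty$. Apply (10) with $s=2^l$ at all sufficiently large remaining indices, and use monotonicity of $\mu$ at the others. This gives $\mu(s)\to0$. ∎

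## IV. BOUNDED AND PROPORTIONAL DELAYS

The same lemmas quantify how far contraction can fail when $B$ is constant. Let $\rho_B(A)$ be the supremum of $\limsup_{t\to\infty}|x(t)|^{1/t}$ over all initial vectors and all schedules satisfying Assumption 1.

**Theorem 2** *There are constants $C,c>0$, depending only on $d\ge2$, such that the following hold for every integer $B\ge C$.*

a) *If $A$ has blocks of dimension at most $d$ and $I-A$ is invertible, then*

$$\rho_B(A)^{\lfloor B/2\rfloor}\ge\big(1-CB^{-\gamma}\big)\,c_\star(A).$$

b) *If $1\le a\le1+cB^{-\gamma}$, then $c_\star(aA_d)=a$ and*

$$\rho_B(aA_d)\le\exp\big(-cB^{-p}\big).$$

*Proof:* For a), apply Lemma 3 with $N_k=N=\lfloor B/2\rfloor$ and $s_k=1+kN$. All delays are less than $B$. By (3), $\rho_B(A)^N\ge(1-C_1N^{-\gamma})c_\star(A)$, and $N\ge B/3$.

For b), start at a sufficiently late time and use windows of length $2B$. As in (9), the sets of node values satisfy (4) with $N=2mB$. Let $\theta=\theta_0(2mB)^{-\gamma}$. For small enough $c$, we have $a\le2^\theta$, and (5) gives $\rho_B(aA_d)\le2^{-\theta/(2B)}\le\exp(-cB^{-p})$. ∎

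Thus the supremum of $c_\star(A)$ over $B$-stable matrices with blocks of dimension at most $d$ is

$$1+\Theta\big(B^{-2/(d-1)}\big),\qquad B\to\infty.$$

Equivalently, for small $\varepsilon>0$, delays of order $\varepsilon^{-(d-1)/2}$ destabilize every matrix with optimal modulus $1+\varepsilon$. This holds for any number of nodes, and the order cannot be improved.

Theorem 2 also shows that $-\ln\rho_B(A_d)=\Theta(B^{-p})$. For contractions, the decay exponent guaranteed in [5] is of order $1/B$. Finally, a matrix that is stable for an unbounded envelope is stable for all constant ones, and so has $c_\star(A)\le1$. The examples in Theorem 1b) therefore have to lie on the boundary $c_\star=1$.

Next, consider bounded update intervals and delays that are eventually at most $\alpha t$, with $0<\alpha<1$. If $0<c_\star(A)<1$, then [5, Theorem 3] gives $|x(t)|=O(t^{-\xi})$ for every

$$\xi<\xi_\star:=\frac{\ln c_\star(A)}{\ln(1-\alpha)}.$$

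Lemma 3 shows that this exponent is exact for each individual matrix.

**Theorem 3** *Let $0<c_\star(A)<1$ and $0<\alpha<1$. There are an initial vector and a schedule, with $T^i=\mathbb N_0$ and $t-\tau^i_j(t)\le\alpha t$ for large $t$, such that $\limsup_{t\to\infty}t^{\xi_\star}|x(t)|>0$.*

*Proof:* Take $N_k=Nk^d$ with $N$ large. Then $\varepsilon_k\le1/2$, and $\sum_k\varepsilon_k<\infty$ because $d\gamma>1$. Put $\Lambda=(1-\alpha)^{-1}$ and $s_k=\lfloor\Lambda(s_{k-1}-N_{k-1})\rfloor$ for $k\ge2$. We have

$$\Lambda^{-k}s_k\ge\Lambda^{-1}s_1-\sum_{l\ge1}\Lambda^{-l}(N_l+1).$$

For sufficiently large $s_1$, it follows that $s_k\ge s_1\Lambda^{k-1}/2$ and $s_k-s_{k-1}\ge N_k$ for all $k\ge1$. Thus Lemma 3 applies.

For $k\ge2$ and $s_{k-1}\le t<s_k$, all read times are at least $s_{k-1}-N_{k-1}\ge(1-\alpha)t$. Every $t\in J_k$ is at least a fixed positive multiple of $\Lambda^k$, and $\Lambda^{\xi_\star}=1/c_\star(A)$. The claim follows from (3). ∎

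In dimension three, the critical behavior occurs in a small explicit system.

**Example 1** Let $R_1,\dots,R_6$ be the rotations of $\mathbb R^3$ by $\pm\arccos(-3/5)$ about the coordinate axes. Consider six nodes with updates

$$x_i(t+1)=\frac16\sum_{j=1}^6R_j\,x_j(\tau^i_j(t)),\qquad t\in T^i.$$

The map $\Phi$ fixes the tuple of Euclidean unit balls, so $c_\star=1$. Lubotzky, Phillips and Sarnak [15] showed that averaging over these rotations has norm $\sqrt5/3$ on functions of mean zero. Choose $L$ with $(\sqrt5/3)^L<\eta_3$. The $L$-fold products, divided by $6^L$, form an $\eta_3$-mixing list.

For large $t$, substituting the update rule into itself $L$ times expresses $x_i(t)$ through this list and node values at times in $(t-2LB(t),t)$. The proof of Theorem 1b) then applies with windows of length $2L\beta$. Together with Theorem 1a), this shows that the iteration is $B$-stable if and only if $\sum_tB(t)^{-2}=\infty$. It always converges when $B(t)\sim\sqrt{t\ln t}$, but can fail to converge when $B(t)\sim\sqrt t\,\ln t$.

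## V. CONCLUSIONS AND FUTURE DIRECTIONS

For linear iterations with blocks of dimension at most $d\ge2$, the series (2) decides whether convergence under an envelope forces block-maximum norm contraction. Under constant delay bounds, the largest possible failure of contraction has order $B^{-2/(d-1)}$. Both results hold for any number of nodes.

Our destabilizing schedules read information out of order and, when the diagonal blocks are nonzero, may use old values of a node's own state. We have not determined the thresholds when either freedom is removed. The planar matrix $A_2$ is obtained from an existence theorem, and a small explicit example would be of interest.
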